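# Gaussian Process-Based Learning Control with Arbitrary Stabilizing Gains: An Exact Law for the Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gaussian process (GP) models are widely used to cancel unknown nonlinearities in feedback loops. Existing tracking guarantees treat a bound on the prediction error as a worst-case disturbance, so they do not reveal the accuracy such a controller actually achieves. We determine this accuracy for the standard GP controller that learns on-line from its own noisy measurements, with any fixed stabilizing gain. For every bounded reference, the accumulated squared tracking error is asymptotically at most a constant times the information gain along the reference. For Matérn kernels and persistently exciting references, we prove that the loop behaves, to leading order, like a linear system driven by the error of a GP trained on the reference. For references that fill a region of the state space, this yields an almost sure asymptotic formula with an explicit constant. In dimension $d\ge2$ and for every smoothness $\nu>1$, the squared tracking error accumulates like $T^{(d-1)/(2\nu+d)}$, polynomially more slowly than the squared prediction error.

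**Index Terms**—Gaussian processes, learning-based control, adaptive control, closed-loop identification.

## I. Introduction

When part of a plant is unknown, a common remedy is to learn it from measurements and subtract the learned model in the control law. Gaussian process (GP) regression [1] is a standard choice, because it needs no parametric structure and quantifies its own uncertainty.

Tracking guarantees for such controllers usually bound the prediction error by a multiple of the posterior standard deviation and treat this bound as a disturbance [2]–[4]. With noise-free measurements, event-triggered learning drives the tracking error to zero [5]. For noisy measurements, Lederer, Umlauft and Hirche [6] ask how the tracking accuracy depends on the data. They bound it through a data density along the reference and reach any prescribed accuracy in finitely many episodes.

Three issues remain. The gains in [6] must exceed a threshold that diverges as the accuracy is tightened. The bounds are one-sided, and simulations show them to be conservative. Finally, a Bayesian error bound presupposes that the training inputs reveal nothing about the unknown function beyond the earlier targets. This fails in closed loop, where the function itself moves the state. Related correlations are a classical source of bias in identification [7].

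Other lines of work do not settle the question. Exact asymptotic laws are known for self-tuning regulators with finitely many parameters [8]. Kernel-based adaptive laws achieve asymptotic tracking, but they are driven by the exact tracking error instead of noisy regression data [9]. Regret bounds for kernel-based control use optimistic planning and the maximum information gain over the whole domain [10], [11]. The posterior variance is known asymptotically as a function of a given input density [12], but it turns out to have the wrong order for tracking. To our knowledge, the true rate at which a GP controller learns to track has not been determined for aperiodic references.

### A. Contribution and Structure

Our main result is an exact law for the system class of [6]. Suppose the reference fills a region $\Omega\subset\mathbb R^d$ with density $\rho$ and mean speed $\varsigma$, and the kernel is of Matérn type with smoothness $\nu>1$. Under regularity conditions stated below, and for every stabilizing gain, the tracking error almost surely satisfies
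$$
\int_0^T\|e_t\|^2dt\ \sim\ c_*\,\sigma^2\,\|G\|_2^2\int_\Omega\Big(\frac{c_kT\rho(z)}{\sigma^2}\Big)^{a}\frac{dz}{\varsigma(z)},\qquad a=\frac{d-1}{2\nu+d}. \tag{1}
$$
Here $\sigma^2$ is the noise intensity, $\|G\|_2$ is the $H_2$ norm of the nominal loop, and $c_k$ is the amplitude of the kernel spectrum. With $\upsilon_{d-1}$ the volume of the unit ball in $\mathbb R^{d-1}$,
$$
c_*=\frac{\pi\,\upsilon_{d-1}}{(2\pi)^{d-1}\sin(\pi a)}.
$$

Section II fixes the setting. Section III shows that the mean square tracking error vanishes for every bounded reference and every stabilizing gain. Section IV contains the main step, which shows that the dependence of the training inputs on the unknown function and the noise is negligible for exciting references. Section V proves (1), and Section VI gives an example.

Our setting differs from [6] in that measurements and model updates are continuous in time. The results are asymptotic and, except for Proposition 1, concern the integrated error. Periodic references are covered by Theorem 1, but not by (1).

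Several tools are borrowed. Lemma 1 restates least squares arguments of [13], [14] in continuous time. We also use Calderón–Zygmund stopping, Rademacher–Menshov chaining and IMS localization [15]. That fast motion through a random field acts like white noise is familiar from [16].

### B. Notation

Positive constants $c,C$ may change from line to line and do not depend on time. Asymptotic statements about random quantities hold almost surely, with possibly random implied constants. The norm of $L^2[0,T]$ is $\|\cdot\|_T$, and $\|v\|_V^2=\langle v,Vv\rangle$. Balls are closed, and $2B$ is the ball $B$ with doubled radius. Lebesgue measure is denoted by $|E|$.

## II. Preliminaries and Problem Setting

We first collect the required facts about GP regression and then describe the closed loop.

### A. Gaussian Process Regression

**Assumption 1.** The function $f$ is a sample of a zero mean GP on $\mathbb R^d$. Its kernel $k\neq0$ is stationary, and the spectral measure has a finite moment of order greater than $2+2\alpha$ for some $\alpha\in(0,1/2]$.

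This covers the squared exponential kernel and the Matérn kernels
$$
k(z)=(2\pi)^{-d}\int c_k(\kappa^2+\|\omega\|^2)^{-q}e^{i\omega^Tz}d\omega,\qquad q=\nu+d/2,\quad \nu>1 .
$$
Let $\mathcal H$ be the reproducing kernel Hilbert space. The feature map $\phi(z)=k(z-\cdot)$ is bounded and has a bounded, $\alpha$-Hölder derivative.

Along a path $x$ we measure $dy_t=f(x_t)dt+\sigma dW_t$, where $W$ is a Brownian motion independent of $f$. This idealizes sampling with period $T_s$ and noise variance $\sigma^2/T_s$. The usual GP mean is
$$
\mu_t=\sigma^{-2}V_t^{-1}\int_0^t\phi(x_s)\,dy_s,\qquad V_t=I+\sigma^{-2}\int_0^t\phi(x_s)\otimes\phi(x_s)\,ds. \tag{2}
$$
Except where $\sigma$ appears explicitly, we normalize $\sigma=1$. Write $p_t(v)=\langle\phi(x_t),V_t^{-1}v\rangle$.

**Lemma 1.** Let $x$ be continuous and adapted to the filtration generated by $f$ and $W$.

(a) $\frac{d}{dt}\|v\|^2_{V_t^{-1}}=-p_t(v)^2$ and $\frac d{dt}\log\det V_t=\|\phi(x_t)\|^2_{V_t^{-1}}$.

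(b) For $u\in L^2[0,T]$ and $Y_t=\int_0^t\phi(x_s)u_sds$, we have $\|Y_T\|_{V_T^{-1}}\le\|u\|_T$ and
$$
\int_0^T(u_t-p_t(Y_t))^2dt=\min_{v\in\mathcal H}\big\{\|v\|^2+\|u-v(x)\|_T^2\big\}.
$$

(c) For bounded adapted $\psi_t\in\mathcal H$, put $Z_t=\int_0^t\psi\,dW$ and $U_T=\int_0^T\|\psi_t\|^2_{V_t^{-1}}dt$. For every $\epsilon>0$,
$$
X_T:=\|Z_T\|^2_{V_T^{-1}}+\int_0^Tp_t(Z_t)^2dt=O\big((1+U_T)^{1+\epsilon}\big).
$$
If $\psi_t=\phi(x_t)$, then $X_T\sim\log\det V_T$.

(d) If $\psi_t$ lies within distance $\eta_t$ of a fixed $n$-dimensional subspace, then
$$
\log\det\Big(I+\int\psi\otimes\psi\Big)\le n\log\Big(1+\int\|\psi\|^2\Big)+\int\eta^2 .
$$

*Proof.* Part (a) follows by differentiating $V_t$. The minimum in (b) equals $\|u\|_T^2-\|Y_T\|^2_{V_T^{-1}}$. It is nonnegative and has derivative $(u_T-p_T(Y_T))^2$.

For (c), Itô's formula gives $X_T=U_T+2\int_0^T\langle\psi,V^{-1}Z\rangle dW$. Thus $X_t(1+U_t)^{-1-\epsilon}+\epsilon^{-1}(1+U_t)^{-\epsilon}$ is a nonnegative local supermartingale and is almost surely bounded. If $\psi=\phi(x)$, the martingale has quadratic variation at most $4X_T$ and is therefore $o(X_T)+O(1)$. In that case $U_T=\log\det V_T\ge\log(1+k(0)T)$.

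For (d), apply Fischer's determinant inequality to the subspace and its complement, and use $\log\det(I+M)\le\operatorname{tr}M$ on the complement. ∎

We use three further standard facts.

**(F1)** Let $\|u\|_*=\sup_z(1+\|z\|)^{-1/2}\|u\|_{C^{1,\alpha}(B(z,1))}$. Suppose a centered Gaussian field $u$ with values in a Hilbert space satisfies $E\|\lambda(u)\|^2\le M^2E\lambda(f)^2$ for all finite combinations $\lambda$ of point evaluations. Then $E\|u\|_*^p\le C_pM^p$ for all $p$, by Kolmogorov's criterion on unit balls. Both exponents in the norm have slack, so $f$ takes values in a separable subspace. Its expansion in an orthonormal basis of $\mathcal H$ therefore converges in mean square in this norm [17].

**(F2)** Let $Q_T$ be nondecreasing with continuous mean. Suppose each $Q_T$ is the squared norm of a centered Gaussian vector whose covariance has operator norm at most $C$. Then $Q_T=(1+o(1))EQ_T+O(1)$. Indeed, $\operatorname{Var}Q_T\le2CEQ_T$, and Chebyshev's inequality applies at the times where $EQ_T=n^2$.

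**(F3)** For Matérn kernels, $\mathcal H=H^q(\mathbb R^d)$ with an equivalent norm. Let $|v|_B$ be the Sobolev–Slobodeckij seminorm of order $q$ on a ball or cube $B$ of size $\ell$. There is a linear projection $P_B$ onto the polynomials of degree less than $q$ such that [18]
$$
\sup_B|v-P_Bv|\le C\ell^\nu|v|_B,\qquad \sup_B(|v|+\ell\|\nabla v\|)\le C\ell^\nu\big(|v|_B+\ell^{-q}\|v\|_{L^2(B)}\big).
$$
For a family of such sets with overlap $M$, we have $\sum|v|_B^2\le CM\|v\|^2$.

### B. Problem Formulation

As in [6], the plant is $\dot x=Ax+b(u+f(x))$ and the reference obeys $\dot r=Ar+bu_{\rm ref}$. With $e=x-r$, the controller $u=-\theta^Te+u_{\rm ref}-\mu_t(x)$ gives
$$
\dot e=A_\theta e+bw_t,\qquad w_t=f(x_t)-\mu_t(x_t),\qquad A_\theta=A-b\theta^T. \tag{3}
$$
Equations (2) and (3) form a stochastic differential equation with locally Lipschitz coefficients of linear growth, so they have a unique global solution. The normalization $\sigma=1$ replaces $(f,k,b)$ by $(f/\sigma,k/\sigma^2,\sigma b)$.

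**Assumption 2.** The matrix $A_\theta$ is Hurwitz, and the closure $\Omega$ of the range of $r$ is compact.

Let $\|G\|_\infty$ be the $H_\infty$ norm of $G(s)=(sI-A_\theta)^{-1}b$, and let $\|G\|_2^2=\int_0^\infty\|e^{A_\theta t}b\|^2dt$. We want to determine $R_T=\|e\|_T^2$.

Since $x$ depends on $f$, the model $\mu_t$ need not be a conditional expectation. We compare it with an *ideal learner*, which observes $f(r_t)dt+dW_t$ for the same $f$ and $W$. Its quantities carry a bar. Because $r$ is deterministic, $\bar\mu_t$ is a true posterior mean. We write
$$
g_t=f-\bar\mu_t,\qquad \bar w_t=g_t(r_t),\qquad \bar\sigma_t^2(z)=Eg_t(z)^2=\|\phi(z)\|^2_{\bar V_t^{-1}}.
$$
The innovation $\bar W_t=W_t+\int_0^t\bar w_sds$ is a Brownian motion, and $d\bar\mu_t=\bar V_t^{-1}\phi(r_t)d\bar W_t$ [19].

Let $\bar e$ solve $\dot{\bar e}=A_\theta\bar e+b\bar w$ with $\bar e_0=0$, and define
$$
\gamma_T=\tfrac12\log\det\bar V_T,\qquad \Gamma_T=E\|\bar e\|_T^2 .
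$$
Both can be computed before any data are collected. The first is the information gain along the reference. Since $\int u\bar w=\int u\,d\bar W-\int u\,dW$ has variance at most $4\|u\|_T^2$, (F2) gives
$$
\|\bar w\|_T^2\sim2\gamma_T,\qquad \|\bar e\|_T^2=(1+o(1))\Gamma_T+O(1). \tag{4}
$$

## III. Vanishing Tracking Errors for Arbitrary Gains

A small gain lets the state leave the reference, but every excursion also produces data. We show that the cost of learning from these excursions is an arbitrarily small fraction of $R_T$. This needs an approximation of $f$ whose error has a small slope.

**Lemma 2.** Almost surely, for every $\eta>0$ there are functions $v_T\in\mathcal H$ such that $u_T=f-v_T$ satisfies
$$
\|v_T\|^2+\|u_T(r)\|_T^2\le(2+o(1))\gamma_T,\qquad |u_T(z')-u_T(z)|\le\eta\|z'-z\|
$$
for all $z\in\Omega$ and $z'\in\mathbb R^d$.

*Proof.* Expand $f$ in an orthonormal basis of $\mathcal H$. Let $f^n$ be the remainder after $n$ terms and $\mathcal H^n$ the closed span of the remaining basis vectors. Let $v_T^n$ minimize $\|v\|^2+\|(f^n-v)(r)\|_T^2$ over $\mathcal H^n$.

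If $K$ is the covariance operator of $f^n(r)$ on $L^2[0,T]$, the minimum is the squared norm of a Gaussian vector with covariance $K(I+K)^{-1}$. Its mean is at most $\log\det(I+K)\le2\gamma_T$. By (F2), the minimum is at most $(2+o(1))\gamma_T$.

Let $\mu_T^n$ be the posterior mean of $f^n$ given $f^n(r_t)dt+dW_t$ on $[0,T]$. Then $v_T^n=E[\mu_T^n\mid f]$. The inequalities of Jensen and Doob give
$$
E\sup_T\|v_T^n\|_*^2\le4E\|f^n\|_*^2\to0 .
$$
Hence $\sup_T\|f^n-v_T^n\|_*\to0$ almost surely along a subsequence. For $z\in\Omega$ we have $|u(z')-u(z)|\le C\|u\|_*\|z'-z\|$. Thus $v_T=f-f^n+v_T^n$ works for a suitable $n$, because $\|f-f^n\|^2$ is finite and $\gamma_T\to\infty$. ∎

**Theorem 1.** Under Assumptions 1 and 2, almost surely,
$$
\limsup_{T\to\infty}\frac{\|w\|_T^2}{\gamma_T}\le8\sigma^2,\qquad \limsup_{T\to\infty}\frac{R_T}{\gamma_T}\le8\sigma^2\|G\|_\infty^2 .
$$
Moreover, $\gamma_T=O(T^{d/(d+2)}\log T)$, so $R_T/T\to0$. If $k$ is a Matérn kernel and $\Omega$ can be covered by $O(\ell^{-d_0})$ balls of radius $\ell$, then $\gamma_T=O(T^{d_0/(2\nu+d_0)}\log T)$.

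*Proof.* Split $\mu_t$ into its responses to $f$ and to $W$. Lemma 1(b), (c) and Lemma 2 give
$$
\|w\|_T\le\sqrt{(2+o(1))\gamma_T}+\eta\sqrt{R_T}+\sqrt{(1+o(1))\log\det V_T}.
$$
Put $\psi_t=\phi(x_t)-\phi(r_t)$. Then
$$
\phi(x)\otimes\phi(x)\preceq(1+\eta)\,\phi(r)\otimes\phi(r)+(1+\eta^{-1})\,\psi\otimes\psi .
$$
The vectors $(\phi(z')-\phi(z))/\|z'-z\|$ with $z\in\Omega$ form a relatively compact set, since $\phi$ is continuously differentiable and bounded. They therefore lie arbitrarily close to a finite-dimensional subspace. Subadditivity of $\log\det(I+\cdot)$ and Lemma 1(d) yield
$$
\log\det V_T\le2(1+\eta)\gamma_T+\eta^2R_T+C_\eta\log(2+R_T).
$$
Insert $\sqrt{R_T}\le\|G\|_\infty\|w\|_T+O(1)$, absorb the terms containing $R_T$, and let $\eta\to0$.

For the bounds on $\gamma_T$, note that on a ball of radius $\ell$ the features lie within $C\ell$ of a line. For Matérn kernels, they lie within $C\ell^\nu$ of a subspace of fixed dimension, by (F3). Apply Lemma 1(d) to a covering of $\Omega$ and optimize $\ell$. ∎

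Thus no gain threshold is needed for mean square convergence, and the exponent depends only on the dimension of the reference. By (3), we also have $\sup_{t\le T}\|e_t\|^2=O(\gamma_T)$.

**Remark 1.** For squared exponential and Matérn kernels, $R_T/T\to0$ holds without the prior, for every locally Lipschitz $f$ with $f(z)=o(\|z\|)$. In the proof, replace $v_T$ by a fixed $v\in\mathcal H$ with $|f-v|\le\eta(1+\|z\|)$.

## IV. Separation of Learning and Control

Theorem 1 still treats $w$ as a worst-case disturbance. To do better, we must replace $w$ by the Gaussian signal $\bar w$, with a squared error far below $\gamma_T$. Section IV-A derives local information bounds, Section IV-B provides two auxiliary estimates, and Section IV-C proves the replacement.

### A. Local Bounds under Persistent Excitation

Let $m_T(B)=|\{t\le T:r_t\in B\}|$ be the occupation measure of the reference.

**Assumption 3.** The kernel is of Matérn type with $\nu>1$. There is a probability measure $m$ on $\Omega$ with $0<m(2B)\le Cm(B)$ for all balls centered in $\Omega$. Call such a ball of radius $\ell\le1$ *resolved at time $T$* if $Tm(B)\ell^{2\nu}\ge1$. For all large $T$, all resolved balls and all polynomials $P$ of degree less than $q$,
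$$
c\,Tm(B)\sup_BP^2\le\int_BP^2dm_T\le C\,Tm(B)\sup_BP^2 .
$$

This is classical persistent excitation for local polynomial regressors. It concerns only the reference and allows densities that vanish or blow up at the boundary.

For a ball of radius $\ell$, put
$$
\|v\|_B^2=|v|_{2B}^2+\ell^{-2q}\|v\|^2_{L^2(2B)},\qquad R(B)=\int_0^{2T}1_{r_s\in B}\|e_s\|^2ds .
$$
By (F3),
$$
\sup_{2B}(|v|+\ell\|\nabla v\|)\le C\ell^\nu\|v\|_B. \tag{5}
$$

**Lemma 3.** There is $c_0>0$ such that, if $B$ is resolved at time $T$ and $R(B)\le c_0Tm(B)\ell^2$, then
$$
\|v\|_B^2\le C\Big(|v|_{2B}^2+\int_0^T1_{r_s\in B}\,v(x_s)^2ds\Big).
$$

*Proof.* Let $P=P_{2B}v$, $M=\sup_B|P|$ and $n=Tm(B)$. For $r_s\in B$,
$$
|P(r_s)|\le|v(x_s)|+C\ell^\nu|v|_{2B}+CM\|e_s\|/\ell .
$$
This follows from (F3) if $\|e_s\|\le\ell$ and is trivial otherwise. Squaring and integrating gives
$$
cnM^2\le\int_0^T1_{r_s\in B}v(x_s)^2ds+Cn\ell^{2\nu}|v|_{2B}^2+Cc_0nM^2 .
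$$
Absorb the last term and use $n\ge\ell^{-2\nu}$. The claim follows from $\|v\|_B\le C(\ell^{-\nu}M+|v|_{2B})$. ∎

The tracking error may move all data out of some regions, so we adapt the scale to it. For a dyadic cube $Q$ meeting $\Omega$, let $\ell_Q$ be its diameter and $B_Q$ the ball of radius $\ell_Q$ about a fixed point of $Q\cap\Omega$. Write $\|v\|_Q=\|v\|_{B_{Q^+}}$, where $Q^+$ is the parent cube.

Start with a fixed generation of diameter at most one. Split each cube as long as $B_Q$ satisfies the hypotheses of Lemma 3, keeping the children that meet $\Omega$. The resulting *leaves* partition $\Omega$. A leaf is *fine* if $B_Q$ is not resolved, and *displaced* otherwise.

Doubling gives $m(B_Q)\ge c\ell_Q^C$, and Theorem 1 gives $R_{2T}\le T^{1-c}$. For large $T$, every leaf therefore has $cT^{-1/(2\nu)}\le\ell_Q\le T^{-c}$. There are $O(\log T)$ generations, and the balls of each have bounded overlap. Hence the leaves satisfy
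$$
\sum_Q\|v\|_Q^2\le C\log T\,\|v\|^2_{V_T},\qquad \sum_QR(B_Q)\le C\log T\,R_{2T}. \tag{6}
$$
Since $m_{2T}(Q)\le CTm(B_{Q^+})\le CTm(B_Q)$, we also have
$$
m_{2T}(Q)\le\begin{cases}C\ell_Q^{-2\nu}&\text{if $Q$ is fine},\\ C\ell_Q^{-2}R(B_Q)&\text{if $Q$ is displaced}.\end{cases}\tag{7}
$$
Lemma 3 applies with $x=r$ as well, so $\bar\sigma_T\le C\ell_Q^\nu$ on each leaf. By (5), there is a deterministic $c_1>0$ such that, for all leaves, $z\in\Omega$ and $V\in\{V_T,\bar V_T\}$,
$$
\ell_Q^{\nu-1}+\|\phi(z)\|_{V^{-1}}+\|\nabla\phi(z)\|_{V^{-1}}\le T^{-c_1}. \tag{8}
$$

For sufficiently smooth kernels, Lemma 3 already gives pointwise convergence.

**Proposition 1.** Let Assumptions 1–3 hold with $\nu>1+d/2$, and let $m(B)\ge c\ell^d$ for balls of radius $\ell\le1$ centered in $\Omega$. Then $\|e_T\|=O(T^{-1/(2\nu+d)})$ almost surely.

*Proof.* Let $h_T=CT^{-1/(2\nu+d)}$, with $C$ so large that balls of radius $h_T$ are resolved. Theorem 1 gives $R_{2T}+\gamma_{2T}=o(h_T^{2-2\nu})$, so Lemma 3 applies to $B=B(r_T,h_T)$. With the functions of Lemma 2,
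$$
V_T(\mu_T-v_T)=\int_0^T\phi(x_s)\big(u_T(x_s)ds+dW_s\big)-v_T .
$$
Lemma 1 and the proof of Theorem 1 show $\|\mu_T-v_T\|_{V_T}^2=O(\gamma_T)$. By (5), $|\mu_T-v_T|=o(h_T)$ on $B$. Lemma 2 and $m_T(B)\ge ch_T^{-2\nu}$ give $|u_T|\le2\eta h_T+o(h_T)$ on $B$.

Thus, for large $T$, $\|e_T\|\le h_T$ implies $|w_T|\le3\eta h_T$. Let $\|\cdot\|_\theta$ be a Lyapunov norm for $A_\theta$. Since $\dot h_T=o(h_T)$, the tube $\|e_T\|_\theta\le ch_T$ is eventually forward invariant if $c$ and then $\eta$ are small. It is visited at arbitrarily late times because $R_{2T}=o(Th_T^2)$. ∎

### B. Extrapolation and Model Updates

The ideal learner remains inaccurate away from $\Omega$, whereas the real one learns wherever the state goes. The next lemma supplies a correction of small norm.

**Lemma 4.** For small $\delta>0$ there is a linear map $\mathcal S$ into $\mathcal H$ with the following property. If
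$$
M=\|u\|_*+\delta^{-3}\sup_\Omega(\|u\|+\|\nabla u\|),
$$
then $\|\mathcal Su\|\le C\delta^{-C}M$ and
$$
\|(u-\mathcal Su)(z')-u(z)\|\le C\delta^\alpha M\|z'-z\|\qquad(z\in\Omega,\ z'\in\mathbb R^d).
$$
The same holds for Hilbert-valued $u$, with $\mathcal S$ acting componentwise.

*Proof.* Set $\mathcal Su=\chi\,(\varphi*u)$, where $\varphi$ is a mollifier of radius $\delta^4$. The smooth cutoff $\chi\in[0,1]$ equals one where $2\delta^2\le\operatorname{dist}(\cdot,\Omega)\le1/\delta$. It vanishes where this distance is below $\delta^2$ or above $2/\delta$, and its derivatives are bounded by powers of $1/\delta$. This gives the norm bound.

Let $D=\|z'-z\|$. The difference to be estimated equals
$$
(1-\chi(z'))\big(u(z')-u(z)\big)+\chi(z')\big((u-\varphi*u)(z')-u(z)\big).
$$
The second term is at most $C\delta^3M$ and vanishes unless $D\ge\delta^2$. For the first term there are three cases.

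- If $D\le\delta$, Hölder continuity of $\nabla u$ gives the bound $C\delta^\alpha MD$.
- If $\delta<D\le1/\delta$, the term vanishes unless $z'$ is within $2\delta^2$ of $\Omega$. It is then at most $C\delta^2M\le C\delta MD$.
- If $D>1/\delta$, it is at most $CMD^{1/2}\le C\delta^{1/2}MD$. ∎

To handle the continual updates, we use dyadic grids on $[T,2T]$. For $I=(j,i)$ with $j\ge0$ and $0\le i\le2^j$, put
$$
t_I=T+iT2^{-j},\qquad \varrho_I=\varrho_j=\min\{1,(k(0)T2^{-j})^{1/2}\}.
$$
Then $\sum_j\varrho_j\le C\log T$. For a process $\Xi_t$, let $\mathsf d_I\Xi=\Xi_{t_{j,i}}-\Xi_{t_{j,i-1}}$ if $i\ge1$, and $\mathsf d_I\Xi=\Xi_T$ if $i=0$.

**Lemma 5.** Every continuous $\Xi:[T,2T]\to\mathcal H$ satisfies
$$
\int_T^{2T}p_t(\Xi_t)^2dt\le C\log T\,[\Xi]^2,\qquad [\Xi]^2:=\sum_I\varrho_I\|\mathsf d_I\Xi\|^2_{V_{t_I}^{-1}}.
$$

*Proof.* For fixed $v$, the integral of $p_t(v)^2$ over the level-$j$ interval starting at $t_I$ is at most $\varrho_j^2\|v\|^2_{V_{t_I}^{-1}}$. This follows from Lemma 1(a) and $p_t(v)^2\le k(0)\|v\|^2_{V_t^{-1}}$.

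Let $\Xi^{(j)}_t$ be the value of $\Xi$ at the last level-$j$ grid point not after $t$. On the interval starting at $t_I$, the difference $\Xi^{(j)}-\Xi^{(j-1)}$ is either zero or $\mathsf d_I\Xi$. Sum over the levels with the triangle inequality in $L^2[T,2T]$, and apply Cauchy–Schwarz with weights $\varrho_j$. ∎

### C. Equivalence to the Ideal Learner

**Theorem 2.** Under Assumptions 1–3, for every $\epsilon>0$ there is $c>0$ such that, almost surely,
$$
\|w-\bar w\|_T^2+\|e-\bar e\|_T^2=O\big(\Gamma_{2T}^{1-c}+T^\epsilon\big).
$$

*Proof.* Let $T$ be a large power of two, and let $\delta=T^{-\beta}$ with fixed $0<\beta\le c_1/4$. The symbol $\lesssim$ denotes an almost sure inequality up to a factor $T^{o(1)}$.

*Step 1: Decomposition.* Put $\psi_s=\phi(x_s)-\phi(r_s)$, $Z_t=\int_0^t\psi\,dW$ and
$$
\mathcal D_su=(u-\mathcal Su)(x_s)-u(r_s).
$$
Equation (2) for the ideal learner reads $\bar\mu_t=\int_0^t\phi(r_s)(g_t(r_s)ds+dW_s)$. Combining it with (2) for the real learner gives
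$$
V_t(\mu_t-\bar\mu_t-\mathcal Sg_t)=Z_t+\Xi^1_t+\Xi^2_t+\Xi^3_t,
$$
where
$$
\Xi^1_t=-\mathcal Sg_t,\qquad \Xi^2_t=\int_0^t\phi(x_s)\,\mathcal D_sg_t\,ds,\qquad \Xi^3_t=\int_0^t\psi_s\,g_t(r_s)\,ds .
$$
Consequently, for $t\in[T,2T]$,
$$
w_t-\bar w_t=\mathcal D_tg_t-p_t(Z_t)-p_t(\Xi^1_t+\Xi^2_t+\Xi^3_t). \tag{9}
$$

*Step 2: The noise term.* We bound the process $U$ of Lemma 1(c) on $[T,2T]$. If $\|e_t\|\le\delta$, then (8) and Hölder continuity of $\nabla\phi$ give $\|\psi_t\|_{V_t^{-1}}\le C\delta^\alpha\|e_t\|$. If $\|e_t\|>1/\delta$, then $\|\psi_t\|\le C\delta\|e_t\|$.

The remaining times form a set $E$ with $|E|\le R_{2T}/\delta^2$. On $E$, the contribution of $\phi(r_t)$ is at most $\delta^2R_{2T}$ by (8). For $\phi(x_t)$, discard all data outside $E$, which only increases $V_t^{-1}$. Apply Lemma 1(a), (d) with the span of the features of a $\delta^2$-net of the $1/\delta$-neighborhood of $\Omega$. This gives
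$$
\int_E\|\phi(x_t)\|^2_{V_t^{-1}}dt\le C\delta^{-3d}\log T+C\delta^4|E|.
$$
Hence
$$
U_{2T}-U_T\lesssim\delta^{2\alpha}R_{2T}+\delta^{-C}. \tag{10}
$$

*Step 3: Gaussian bounds.* For $s\in[0,2T]$, let $\mathbf g_s$ be the sequence-valued Gaussian field with components $\sqrt{\varrho_I}\,\mathsf d_I(1_{s\le t}g_t)$ and one further component $g_{\max(s,T)}$. Increments are taken in $t$. The variances of the increments of $g_t$ telescope, so every linear functional $\lambda$ satisfies
$$
E\|\lambda(\mathbf g_s)\|^2\le C\log T\;E\lambda(g_T)^2 .
$$
Define
$$
\Theta_s=\|\mathbf g_s\|_*+\delta^{-3}\sup_\Omega(\|\mathbf g_s\|+\|\nabla\mathbf g_s\|)+\frac{\|\mathbf g_s(r_s)\|}{\bar\sigma_T(r_s)} .
$$
Then $E\Theta_s^p\le C_p(\log T)^{p/2}$ for all $p$. The first term is covered by (F1) and the last by Gaussian moment equivalence. For the middle term, use (8) and a high moment on a net of mesh $T^{-c_1/\alpha}$, and the Hölder bound between net points.

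Markov's inequality and the Borel–Cantelli lemma give $\Theta_0\lesssim1$. They also give $\int_0^{2T}\Theta_s^21_{\Theta_s>T^{\epsilon'}}ds\le1/T$ eventually, for each $\epsilon'>0$. Therefore
$$
\int_0^{2T}F_s\Theta_s^2ds\lesssim1+\int_0^{2T}F_sds \tag{11}
$$
simultaneously for all functions $0\le F\le T$, however they depend on $f$ and $W$. In particular, $F=\|e\|^2$ is allowed. Lemmas 1(b) and 4 now give
$$
\int_T^{2T}(\mathcal D_tg_t)^2dt+[\Xi^1]^2+[\Xi^2]^2\lesssim\delta^{2\alpha}R_{2T}+\delta^{-C}. \tag{12}
$$

*Step 4: Correlation between inputs and residuals.* It remains to bound $\Xi^3$, which carries the closed-loop bias. Let $\xi^I_s=\mathsf d_I(1_{s\le t}g_t(r_s))$. This function vanishes for $s>t_I$. If $r_s$ lies in the leaf $Q$, then
$$
\sum_I\varrho_I(\xi_s^I)^2\le C\ell_Q^{2\nu}\Theta_s^2. \tag{13}
$$
Write $\int_Q$ for integration over $\{s\le2T:r_s\in Q\}$. For $\|v\|_{V_{t_I}}\le1$,
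$$
\langle v,\mathsf d_I\Xi^3\rangle=\sum_Q\int_Q(v(x_s)-v(r_s))\,\xi_s^I\,ds .
$$
On fine leaves we use
$$
|v(x_s)-v(r_s)|\le C\ell_Q^{-1}\|e_s\|\big(\ell_Q^\nu\|v\|_Q+|v(x_s)|\big),
$$
which follows from (5) by distinguishing whether $\|e_s\|\le\ell_Q$. On displaced leaves we treat $v(x_s)$ and $v(r_s)$ separately, using
$$
N_Q(\xi)=\sup_{\|v\|_Q\le1}\int_Qv(r_s)\xi_s\,ds .
$$
Cauchy–Schwarz, (6) and the first case of (7) give
$$
\|\mathsf d_I\Xi^3\|^2_{V_{t_I}^{-1}}\lesssim\sum_{\rm fine}\ell_Q^{-2}\int_Q\|e\|^2(\xi^I)^2+\sum_{\rm displaced}\Big(\int_Q(\xi^I)^2+N_Q(\xi^I)^2\Big). \tag{14}
$$

The last term requires cancellation. For deterministic $u$ and $\bar Y_t=\int_0^t\phi(r_s)u_sds$, the equation for $d\bar\mu_t$ gives
$$
\int_0^tu_sg_t(r_s)ds=\int_0^t\big(u_s-\bar p_s(\bar Y_s)\big)d\bar W_s-\int_0^tu_sdW_s .
$$
By Lemma 1(b), both integrands have norm at most $\|u\|_{2T}$. Hence $\sum_iE(\int u\,\xi^{(j,i)})^2\le4\|u\|_{2T}^2$ on every level $j$.

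For a fixed cube $Q$, apply this to $u_s=1_{r_s\in Q}v_n(r_s)$, where $(v_n)$ is an orthonormal basis for $\|\cdot\|_Q$. Since $\sum_nv_n^2\le C\ell_Q^{2\nu}$ on $Q$ by (5),
$$
E\sum_I\varrho_IN_Q(\xi^I)^2\le C\log T\;\ell_Q^{2\nu}m_{2T}(Q).
$$
The sum is the squared norm of a Gaussian vector, and only polynomially many cubes can be leaves. Thus it is $\lesssim\ell_Q^{2\nu}m_{2T}(Q)$ for all leaves simultaneously.

Now sum (14) with weights $\varrho_I$. Using (11), (13), the second case of (7), (6) and (8), we obtain
$$
[\Xi^3]^2\lesssim1+T^{-2c_1}R_{2T}+\sum_{\rm displaced}\ell_Q^{2\nu-2}R(B_Q)\lesssim1+\delta^{2\alpha}R_{2T}. \tag{15}
$$

*Step 5: Summation.* Since $R_{2T}\le T$, we have $\delta^{2\alpha}R_{2T}\le T^{-\alpha\beta}R_{2T}^{1-\alpha\beta}$. Sum (10), (12) and (15) over the dyadic blocks, and apply Lemmas 1(c) and 5 to (9). If $\beta$ is small enough in terms of $\epsilon$, then along powers of two
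$$
\|w-\bar w\|_T^2=O(R_T^{1-c}+T^\epsilon).
$$
Moreover, $\|e-\bar e\|_T\le\|G\|_\infty\|w-\bar w\|_T+O(1)$. Together with (4), this gives $R_T=O(\Gamma_T+T^\epsilon)$ along powers of two. Substitute this bound and round a general $T$ up to the next power of two. ∎

Whenever $\Gamma_T$ is comparable to a positive power of $T$, Theorem 2 and (4) give $R_T\sim\Gamma_T$. The error of the nonlinear learning loop is then predicted exactly by a linear Gaussian computation along the reference.

## V. Exact Dependency of the Tracking Error on the Data Density

We now evaluate $\Gamma_T$. Section V-A determines the posterior variance of integrals along the reference, and Section V-B derives (1). Throughout, $d\ge2$ and $a=(d-1)/(2\nu+d)$.

**Assumption 4.**

(i) The velocity $\dot r$ is uniformly continuous and $\inf_t\|\dot r_t\|>0$.

(ii) The measure $m$ has a density $\rho$ that is positive and continuous on an open set $\Omega_0\subset\Omega$ with $|\Omega\setminus\Omega_0|=0$. For each $\eta>0$ and compact $K\subset\Omega_0$, we have $m_T(Q)/(Tm(Q))\to1$ uniformly over cubes $Q\subset K$ of side $\eta T^{-1/(2\nu+d)}$.

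(iii) The measures $T^{-1}\int_0^T\|\dot r_t\|^{-1}\delta_{r_t}dt$ converge weakly. We write their limit as $\rho(z)\,dz/\varsigma(z)$, so that $\varsigma$ is the harmonic mean speed at $z$.

(iv) Let $\Delta_L(s)=\min\{\|r_s-r_{s'}\|:1/L\le|s-s'|\le L\}$. For each $L\ge1$, the upper density of the set $\{s:\Delta_L(s)\le\epsilon\}$ tends to zero with $\epsilon$.

Condition (iv) allows the reference to cross itself. It only excludes retracing its recent path during a positive fraction of the time.

### A. Posterior Variance of Path Integrals

For a scalar weight $u$, define
$$
\bar\sigma_t[u]=\Big(E\Big|\int u_sg_t(r_s)ds\Big|^2\Big)^{1/2}=\sup_{\|v\|_{\bar V_t}\le1}\int u_sv(r_s)\,ds .
$$
The first lemma shows that any sparse set of times is negligible, including the times spent near the boundary.

**Lemma 6.** If $|u_t(s)|\le e^{-c(t-s)}1_{E\cap[0,t]}(s)$, then for large $T$
$$
\int_T^{2T}\bar\sigma_t^2[u_t]\,dt\le C\,|E\cap[0,2T]|^a .
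$$
Moreover, $\int_0^T\bar\sigma_t^4(r_t)dt=o(T^a)$.

*Proof.* Construct the leaves with $x=r$, so that all of them are fine. Suppose $2B_{Q^+}$ meets $2B_{Q'^+}$ and $\ell_{Q'}\le\ell_Q$. Doubling gives
$$
c\,\ell_{Q'}^{-2\nu}\le Tm(B_{Q'^+})\le CTm(B_Q)\le C\ell_Q^{-2\nu}.
$$
Neighboring leaves thus have comparable size, and the first bound in (6) holds without the logarithm.

Let $h(z)$ be the diameter of the leaf containing $z$. By (i), the reference spends at most $C\ell_Q$ of any unit time interval in $Q$. For $u$ supported in a unit interval, (5) and Cauchy–Schwarz therefore give
$$
\bar\sigma_T^2[u]\le C\int u_s^2\,h(r_s)^{2\nu+1}ds .
$$
Split $u_t$ into unit intervals, and use its exponential decay and $\bar\sigma_t\le\bar\sigma_T$. The integral in the statement is then at most $C\sum_Qn_Q\ell_Q^{2\nu+1}$, where $n_Q=|\{s\in E\cap[0,2T]:r_s\in Q\}|$. Since $n_Q\le C\ell_Q^{-2\nu}$ and $2\nu a+1=d(1-a)$, Hölder's inequality gives
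$$
\sum_Qn_Q\ell_Q^{2\nu+1}\le C\sum_Qn_Q^a(\ell_Q^d)^{1-a}\le C\Big(\sum_Qn_Q\Big)^a .
$$
The last claim follows from the same inequality with $E=[0,2T]$, because $\bar\sigma_t^4\le Ch^{4\nu}\le T^{-c}h^{2\nu+1}$ for $t\ge T$. ∎

**Lemma 7.** Fix a compact $K\subset\Omega_0$, a large $L$ and $\epsilon>0$. Let $u_t$ be supported in $[t-L,t]$, and let it be bounded and Lipschitz on this interval uniformly in $t$. Suppose $u_t(s)=0$ unless $r_s\in K$ and $\Delta_L(s)\ge\epsilon$. Then
$$
t^{1-a}\,\bar\sigma_t^2[u_t]=a\,c_*c_k^a\int\frac{u_t(s)^2\rho(r_s)^{a-1}}{\|\dot r_s\|}\,ds+o(1). \tag{16}
$$

*Proof.* Let $h=t^{-1/(2q)}$, so that $h^{2\nu+1}=t^{a-1}$.

*Constant density.* First replace $m_t$ by $t\rho_0\,dz$ on all of $\mathbb R^d$. The posterior kernel is then $h^{2\nu}k_h((z-z')/h)$, where
$$
\hat k_h(\omega)=\big(\rho_0+(h^2\kappa^2+\|\omega\|^2)^q/c_k\big)^{-1}.
$$
These functions converge in $L^1$ as $h\to0$, and their second derivatives are bounded in $L^1$. Thus $k_h\to k_0$ uniformly and $|k_h(z)|\le C/(1+\|z\|^2)$.

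The variance is a double integral over $s$ and $s'$. Pairs with $|s-s'|\ge1/L$ contribute $O(h^{2\nu+2})$. The other pairs satisfy $\|r_s-r_{s'}\|\ge c|s-s'|$ by (i). Substituting $s'=s+h\tau$, we find that the variance is
$$
h^{2\nu+1}\Big(\int u_t(s)^2\int_{\mathbb R}k_0(\tau\dot r_s)\,d\tau\,ds+o(1)\Big).
$$
The Fourier slice identity gives
$$
\|\dot r_s\|\int_{\mathbb R}k_0(\tau\dot r_s)\,d\tau=\frac1{(2\pi)^{d-1}}\int_{\mathbb R^{d-1}}\frac{d\omega}{\rho_0+\|\omega\|^{2q}/c_k}=a\,c_*c_k^a\rho_0^{a-1}.
$$
This is (16) for constant density.

*Localization.* Fix a small $\eta>0$ with $1/\eta$ an integer. Choose finitely many smooth functions $\chi_i$, supported in a fixed compact neighborhood of $K$ in $\Omega_0$, with $\sum\chi_i^2\le1$ and equality on $K$. Take the supports so small that $|\rho/\rho_i-1|\le\eta$ near $\operatorname{supp}\chi_i$, for constants $\rho_i$. Put $\|v\|_i^2=\|v\|^2+t\rho_i\|v\|_{L^2}^2$.

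Let $O_i$ be the union of the grid cubes of side $\eta h$ that meet $\operatorname{supp}\chi_i$. For large $t$,
$$
\Big|\int_{O_i}v^2dm_t-t\rho_i\int_{O_i}v^2dz\Big|\le C\eta\|v\|_i^2. \tag{17}
$$
To see this, replace $v$ on each grid cube by its central value. The gradient bound in (F3), applied on cubes of side $h$, shows that the squared error is at most $C\eta^2\|v\|_i^2$ for both measures. For piecewise constant functions, (17) follows from (ii).

Write $\|v\|=\|\Lambda v\|_{L^2}$, where $\Lambda$ is the Fourier multiplier with symbol $c_k^{-1/2}(\kappa^2+\|\omega\|^2)^{q/2}$. Each commutator $[\Lambda,\chi_i]$ has order $q-1$ and decays in space, so it is compact from $H^q$ to $L^2$. For families tending weakly to zero in $\mathcal H$, it follows that
$$
\sum_i\|\chi_iv\|^2\le\|v\|^2+o(1),\qquad \Big\|\sum_i\chi_iv_i\Big\|^2\le\sum_i\|v_i\|^2+o(1). \tag{18}
$$

Let $\lambda(v)=\int u_t(s)v(r_s)ds$, and let $S_i$ be the norm of $v\mapsto\lambda(\chi_iv)$ with respect to $\|\cdot\|_i$. We compare $\bar\sigma_t^2[u_t]$ with $\sum S_i^2$.

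For the upper bound, take the maximizer $v$ in the definition of $\bar\sigma_t[u_t]$. It lies in the closed span of $\phi(\Omega)$ and tends to zero on $\Omega$ by (8). It therefore tends weakly to zero. By (17) and (18), $\sum\|\chi_iv\|_i^2\le1+C\eta$ for large $t$. Since $\lambda(v)=\sum\lambda(\chi_i\cdot\chi_iv)$, we get $\bar\sigma_t^2[u_t]\le(1+C\eta)\sum S_i^2$.

For the lower bound, choose $v_i$ with $\sum\|v_i\|_i^2=1$ and $\sum\lambda(\chi_iv_i)=(\sum S_i^2)^{1/2}$. These functions tend to zero in $L^2$, hence weakly in $\mathcal H$. The function $v=\sum\chi_iv_i$ satisfies $v^2\le\sum1_{O_i}v_i^2$. By (17) and (18), $\|v\|^2_{\bar V_t}\le1+C\eta$. Thus $\bar\sigma_t^2[u_t]\ge(1-C\eta)\sum S_i^2$.

Apply the constant-density formula to each $S_i$ and let $\eta\to0$. ∎

### B. The Tracking Law

**Theorem 3.** Under Assumptions 1–4, the closed loop (2), (3) almost surely satisfies
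$$
\lim_{T\to\infty}T^{-\frac{d-1}{2\nu+d}}\int_0^T\|e_t\|^2dt=c_*\,\sigma^2\,\|G\|_2^2\int_\Omega\Big(\frac{c_k\rho(z)}{\sigma^2}\Big)^{a}\frac{dz}{\varsigma(z)} .
$$

*Proof.* We first freeze the posterior. Put
$$
\hat e_t=\int_0^te^{A_\theta(t-s)}b\,g_t(r_s)\,ds,\qquad \hat\Gamma_T=E\|\hat e\|_T^2 .
$$
The equation for $d\bar\mu_t$ gives
$$
E\big(g_s(r_s)-g_t(r_s)\big)^2\le\bar\sigma_s^2(r_s)\int_s^t\bar\sigma_\tau^2(r_\tau)\,d\tau .
$$
By exponential stability and Lemma 6,
$$
E\|\bar e-\hat e\|_T^2\le C\int_0^T\bar\sigma_t^4(r_t)\,dt=o(T^a).
$$

Now $\hat\Gamma_T$ is the sum of $\int_0^T\bar\sigma_t^2[u_t]dt$ over the components $u_t(s)$ of $e^{A_\theta(t-s)}b\,1_{0\le s\le t}$. Multiply each weight by
$$
1_{t-s\le L}\;\chi(r_s)\,\zeta(\Delta_L(s)).
$$
Here $\chi$ and $\zeta$ are Lipschitz with values in $[0,1]$. The function $\chi$ has compact support in $\Omega_0$, while $\zeta$ vanishes on $[0,\epsilon]$ and equals one on $[2\epsilon,\infty)$.

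Let $\eta$ be the upper density of the times at which $\chi\zeta\ne1$. By Lemma 6, the modification changes $(T^{-a}\hat\Gamma_T)^{1/2}$ by at most $C(e^{-cL}+\eta^{a/2})+o(1)$. By Lemma 7, the modified value of $\hat\Gamma_T$ is
$$
a\,c_*c_k^a\int_0^L\|e^{A_\theta\tau}b\|^2d\tau\int_0^Ts^{a-1}\,\frac{\chi^2\zeta^2\,\rho(r_s)^{a-1}}{\|\dot r_s\|}\,ds+o(T^a).
$$
Without the factor $\zeta^2$, the last integral equals $a^{-1}T^a\big(\int\chi^2\rho^a/\varsigma\,dz+o(1)\big)$, by (iii) and integration by parts.

Divide by $T^a$ and let $T\to\infty$. Then let $\epsilon\to0$, which removes $\zeta$ by (iv). Next let $\{\chi=1\}$ exhaust $\Omega_0$, so that $\eta\to0$ by (ii). Finally let $L\to\infty$. This shows that $T^{-a}\hat\Gamma_T$, and hence $T^{-a}\Gamma_T$, has the claimed limit. Equation (4) and Theorem 2, applied with an exponent $\epsilon<a$, give $R_T\sim\Gamma_T$. ∎

Theorem 3 has three consequences.

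First, tracking is polynomially easier than prediction. A bump of width $h=t^{-1/(2\nu+d)}$ and height $h^\nu$ in a compact subset of $\Omega_0$ has bounded $\bar V_t$-norm. Hence $\bar\sigma_t^2\ge ch^{2\nu}$ there, and Theorem 2 and (4) give
$$
\|w\|_T^2\sim2\sigma^2\gamma_T\ge cT^{d/(2\nu+d)} .
$$
A bound on $R_T$ proportional to the accumulated squared prediction error therefore loses at least a factor of order $T^{1/(2\nu+d)}$, even if the true prediction error is used.

Second, the gain enters only through the $H_2$ norm, as it would under white process noise. Designing the feedback for this cost is thus asymptotically an $H_2$ problem. For the same density $\rho$, faster motion gives a smaller error.

Third, the constant is optimal for the ideal data. Replace $\bar\mu_t(r_t)$ in the equation for $\bar e$ by any causal function of the ideal measurements. The mean squared error at time $t$ is then at least $E\|\hat e_t\|^2$, because $\hat e_t$ is the error of a conditional expectation. This comparison does not cover controllers that extract further information about $f$ from exact state increments.

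## VI. Example

We verify the assumptions for a double integrator with $\theta_1,\theta_2>0$ and the position reference $\sin t+\varepsilon\sin(\sqrt2t)$, where $\varepsilon>0$ is small and fixed. Then $r_t=\Psi(t,\sqrt2t)$ for the map
$$
\Psi(\vartheta)=\Psi_1(\vartheta_1)+\varepsilon\Psi_2(\vartheta_2),\qquad \Psi_1=(\sin,\cos),\quad \Psi_2=(\sin,\sqrt2\cos),
$$
defined on the torus. Let $m$ be the image of the uniform measure under $\Psi$.

The polar angle of $\Psi$ and $\vartheta_2$ are coordinates on the torus. For each polar angle, $\|\Psi\|$ has exactly two critical points in $\vartheta_2$, both nondegenerate. Hence $\Omega$ is a smooth annulus, and $\rho$ is comparable to $\operatorname{dist}(\cdot,\partial\Omega)^{-1/2}$. This measure is doubling and satisfies $\int_BP^2dm\ge c\,m(B)\sup_BP^2$.

The time spent in a rectangle of the torus differs from its mean value by $O(\log T)$, since $\sqrt2$ has bounded partial quotients [20]. Squares of side $T^{-1/2}\log T$ are therefore visited with asymptotically exact frequency. Since $m(B)\le C\ell^{3/2}$, resolved balls have radius at least $cT^{-1/(2\nu+3/2)}$, which is much larger. This gives Assumptions 3 and 4(ii). Condition (i) holds for small $\varepsilon$, and (iii) follows from equidistribution.

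A self-intersection with lag $\tau\neq0$ requires
$$
\sin(\tau/2)\,\Psi_1'(\vartheta_1+\tau/2)+\varepsilon\sin(\tau/\sqrt2)\,\Psi_2'(\vartheta_2+\tau/\sqrt2)=0 .
$$
The two sines do not vanish together. Comparing norms shows that each $\tau$ admits finitely many $\vartheta$. The solutions thus form an analytic set of dimension at most one. Its part with $1/L\le|\tau|\le L$ projects to a compact null set of the torus, which gives (iv).

For the Matérn kernel with $\nu=5/2$, Theorem 3 reads
$$
\int_0^T\|e_t\|^2dt\sim\frac{\sigma^2}{\sin(\pi/7)}\cdot\frac{1+\theta_1}{2\theta_1\theta_2}\int_\Omega\Big(\frac{c_kT\rho}{\sigma^2}\Big)^{1/7}\frac{dz}{\varsigma}.
$$
The root mean square tracking error decays like $T^{-3/7}$, whereas the prediction error decays no faster than $T^{-5/14}$. Proposition 1 also applies, so $e_t\to0$ almost surely, however small the positive gains are.

## VII. Conclusion

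A standard GP controller that learns from its own noisy measurements achieves a vanishing mean square tracking error for every bounded reference and every stabilizing gain. For Matérn kernels and regular references that fill a region, its accumulated error obeys the exact law (1). This law identifies the roles of data density, speed, noise and feedback, and it shows that guarantees based on the prediction error miss the true exponent. The sharp law for references confined to a smooth lower-dimensional set, where Assumption 3 fails, is not addressed here.
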